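\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tobs}{T^{\mathrm{obs}}}
\newcommand{\Nact}{N^{\mathrm{act}}}

\begin{document}

\title{Identification in Heterogeneous Auctions\\ from Transaction Prices and Bid Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what the price and the number of bids on sold lots reveal when auctions differ in unobserved ways. In first-price auctions, the density at the reserve price of sales with exactly two bids equals the rate at which a higher reserve would lose sales. This identity holds under unrestricted unobserved heterogeneity, correlated private values, asymmetry, risk aversion, and an unknown number of bidders. With symmetric, risk-neutral, conditionally independent bidders, it identifies the marginal effect of the reserve on profit without any variation in the reserve. I derive the minimax rate for estimating this effect and show that second-price auctions do not identify even its sign. When heterogeneity is ordered and bidder arrivals are Poisson, the same data identify the entire model above the reserve in both formats.
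\end{abstract}

\newpage

\section{Introduction}

A leading purpose of auction econometrics is to advise sellers on reserve prices. With symmetric independent private values (IPV), the results of \cite{gpv} and \cite{ah} recover the value distribution, and the formula of \cite{rs} turns it into a recommendation.

Many datasets, however, list only the lots that sold, and report only the price and the number of bids. \cite{sw} and \cite{qi} show how much of the IPV model survives this truncation. Both require that bidders in all auctions draw independently from one distribution. If lots differ in ways that bidders see and the econometrician does not, each lot has its own screening threshold, better lots attract more bids, and the sold lots are a selected sample. The standard remedies require several bids per auction or an excluded variable. \cite{qi} leaves open identification under unobserved heterogeneity, affiliation, and asymmetry, as well as estimation.

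This paper shows that in first-price auctions the local effect of the reserve is identified despite these complications. Let $R$ be the reserve price and $D(r)$ the probability of a sale at reserve $r$. Let $\Tobs$ and $N^+$ be the price and the number of bids on a sold lot. The main result is
\begin{equation}\label{main}
-\frac{D'(R)}{D(R)}\;=\;g_2\;\equiv\;\lim_{s\downarrow0}\frac{\PP(N^+=2,\ \Tobs\le R+s)}{s}.
\end{equation}
To first order, raising the reserve by one dollar loses as many sales as there are two-bid sales within one dollar of the reserve. The unobserved heterogeneity may have any dimension, and it may be related in any way to the reserve and to the number of potential bidders. Values may be correlated, bidders may be asymmetric and risk averse, and the equilibrium need not be pure or monotone.

If bidders are symmetric, risk neutral, and independent given the lot, the marginal profit from raising the reserve, per lot currently sold, is
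\begin{equation}\label{foc}
\PP(N^+=1)-(R-v_0)\,g_2,
\end{equation}
where $v_0$ is the seller's value. Under affiliation, \eqref{foc} is a lower bound. A seller can therefore evaluate her reserve without an experiment, an instrument, losing bids, or a record of unsold lots. I give an estimator of $g_2$ and prove that its rate is optimal.

I then turn to large changes in the reserve. Their effects are not identified under unrestricted heterogeneity. They are identified when lots can be ordered by the strength of demand and bidders arrive according to a Poisson law whose mean may depend on the lot. The price and the number of bids then recover the distribution of lot types and the demand of each type. Table \ref{summary} collects the results, with $\Pi$ denoting the seller's expected profit.

\begin{table}[ht]
\centering\small
\caption{Identification from $(\Tobs,N^+)$ at a Single Reserve Price}\label{summary}
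\begin{tabular}{lllcc}
\toprule
Heterogeneity & Bidders, given the lot & Object & First-price & Second-price\\
\midrule
Unrestricted & General & $D'(R)/D(R)$ & Point ID & Not ID\\
Unrestricted & IPV & $\Pi'(R)/D(R)$ & Point ID & Not ID\\
Unrestricted & IPV & $D(\cdot)$ above $R$ & Not ID & Not ID\\
\midrule
Ordered, $J$ types & IPV, $n$ bidders & Model above $R$ & \multicolumn{2}{c}{Point ID iff $n\ge2J$}\\
Ordered & IPV, Poisson & Model above $R$ & Point ID & Point ID\\
\bottomrule
\end{tabular}
\end{table}

Section 2 discusses earlier work, and Section 3 sets out the model. Sections 4 and 5 treat unrestricted and ordered heterogeneity. Section 6 closes with open questions, and the appendix contains the proofs.

\section{Related Literature}

Three lines of research are relevant. The first concerns identification from transaction prices when competition is unobserved. \cite{sw} and \cite{qi} use the price and the number of active bidders in the homogeneous IPV model. I take the information structure from them. I also take from \cite{qi} the idea that the first-price distribution is informative at the reserve, where the bid function is flat. \cite{gl} use discontinuities in the winning bid density and allow additive heterogeneity drawn from certain parametric families.

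The second concerns unobserved heterogeneity. In first-price auctions, \cite{kras} uses two bids and separability, while \cite{hms} and \cite{df} use three bids and allow nonseparable effects. \cite{lsx} use three consecutive order statistics, and recover the probability of truncation when the number of potential bidders is also observed. Other approaches rely on a reserve that is monotone in the heterogeneity \citep{roberts}, on exogenous variation in competition \citep{hqt}, or on an instrument for entry \citep{chs}. \cite{armstrong} leaves the heterogeneity unrestricted and obtains bounds. The results below use one price and one count per sale.

The third concerns the evaluation of reserve prices. \cite{cnr} and \cite{os} rely on quasi-experimental or experimental variation. \cite{agq} bound profit in ascending auctions with correlated values, and I use their expression for profit in terms of the two highest values. \cite{af} test the optimality of the reserve from all bids in the IPV model. Closest in spirit to \eqref{foc} is \cite{mv}, who propose a distribution-free test for common-value auctions based on ex post values. The square-root behavior of the bid distribution at a binding reserve is noted by \cite{gpv}, and behavior near the reserve is used to distinguish private from common values by \cite{hpp} and \cite{hs}. To my knowledge, the identity \eqref{main} is new.

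\section{Model and Information Structure}

\subsection{Motivating Example}

Consider a first-price auction with reserve price $1$ and $N$ bidders whose values are uniform on $[0,u]$. A bidder with value $1+x$ bids approximately $1+(N-1)x^2/2$ when $x$ is small. Table \ref{example} reports leading terms for three kinds of lots.

\begin{table}[ht]
\centering\small
\caption{Three kinds of lots}\label{example}
\begin{tabular}{cccc}
\toprule
$(N,u)$ & One bid, price $\le1+s$ & Two bids, price $\le1+s$ & Sale lost at reserve $1+s$\\
\midrule
$(2,2)$ & $\sqrt{2s}/2$ & $s/2$ & $s/2$\\
$(3,2)$ & $3\sqrt{s}/8$ & $3s/8$ & $3s/8$\\
$(2,4)$ & $\sqrt{2s}/8$ & $s/8$ & $s/8$\\
\bottomrule
\end{tabular}
\end{table}

The mass of prices below $1+s$ greatly overstates the lost sales, because most of those winners would meet the higher reserve. The last two columns, however, agree in every row. They describe different auctions, since almost every lost sale has a single bid. Because they agree lot by lot, they also agree in any mixture of lots.

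\subsection{Observables}

Each lot has a type $\theta$, drawn from an unknown distribution on an arbitrary measurable space. Bidders observe $\theta$ and their own private values. The type determines the distribution of the number $N$ of potential bidders, their value distribution, their preferences, and the equilibrium they play. The reserve $R>0$ is public, and submitting a bid is costless. Let $\Nact$ be the number of bids and $T$ the price.

The econometrician knows $R$ and the law of $(\Tobs,N^+)$, which is the law of $(T,\Nact)$ given $\Nact\ge1$. She observes neither $\theta$, nor $N$, nor the number of unsold lots. If the reserve varies across lots, the analysis applies conditional on it, and the distribution of $\theta$ may depend on it freely.

\subsection{Demand and Profit}

Let $v^{(1)}$ and $v^{(2)}$ be the two highest values, set to $-\infty$ when they do not exist. Demand is $D(r)=\PP(v^{(1)}\ge r)$. Profit $\Pi(r)$ is the equilibrium expectation of $(T-v_0)\mathbf 1\{\text{sale}\}$ at reserve $r$, for a given seller's value $v_0$. These counterfactuals hold the lots, the potential bidders, and their values fixed, while allowing bids and decisions to bid to adjust.

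\section{Identification with Unrestricted Heterogeneity}

This section imposes no structure on how lots differ, apart from the following regularity conditions. \\

\textbf{Assumption U:} \textit{There is a constant $K$ such that, for every $\theta$:}

\textit{(i) $N$ is determined by $\theta$, and $2\le N\le K$. Values have a continuous joint density $f$ on a box $\prod_i[\underline v_i,\bar v_i]$. The quantities $f$, $R-\underline v_i$, and $\bar v_i-R$ lie in $[1/K,K]$.}

\textit{(ii) Bidder $i$ receives $u_i(v_i-t)$ from winning at price $t$ and zero from losing. Here $u_i(0)=0$, and $u_i'$ is continuous with values in $[1/K,K]$.}

\textit{(iii) Bidders play a pure or mixed Bayesian Nash equilibrium in which nobody bids above her value. Ties are broken uniformly at random.}

\textit{(iv) The support of each bidder's bid contains $[R,R+1/K]$.} \\

The constant $K$ need not be known. Part (i) requires neither symmetry nor affiliation. It allows uncertainty about participation, since an absent bidder can be assigned a value below $R$. Part (iv) excludes gaps in the bid distributions just above the reserve.

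\subsection{The Slope of Demand}

\begin{theorem}\label{t1}
Suppose Assumption U holds. In first-price auctions, the limit $g_2$ in \eqref{main} exists and equals $-D'(R)/D(R)$. Hence the elasticity of demand at the reserve price is point identified.
\end{theorem}

For the intuition, suppose bidder $i$ bids $R+t$ when her value is $R+x_i(t)$. Let $\pi_i$ be the density of the event that her value is $R$ and all others are lower. Let $\phi_{ij}$ be the density of the event that both $i$ and $j$ have value $R$ and all others are lower. Near the reserve, a higher bid costs $i$ money when she is alone and helps her when she faces one marginal rival. Her first-order condition is approximately
\[
\pi_i=x_i\sum_{j\ne i}\phi_{ij}x_j'.
\]
Summed over $i$, the left side is the density of the highest value at $R$. By the product rule, the right side sums to the derivative of $\sum_{i<j}\phi_{ij}x_ix_j$, which approximates the probability of a two-bid sale below $R+t$. The resulting equality is linear in probabilities and has no unknown coefficient, so it survives both mixing over $\theta$ and conditioning on a sale.

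When the reserve does vary exogenously, Theorem \ref{t1} recovers the whole profit function over the range of variation, again from sold lots alone.

\begin{corollary}
Suppose first-price sales are observed at every reserve $r\in[r_0,r_1]$, the distribution of bidders and values does not depend on $r$, and Assumption U holds at each $r$. Then
\[
\frac{\Pi(r)}{D(r_0)}=\EE[\Tobs-v_0\mid r]\,\exp\Big(-\int_{r_0}^r g_2(y)\,dy\Big),
\]
where $g_2(y)$ is the two-bid density at reserve $y$. Hence the profit ranking of all reserves in $[r_0,r_1]$ is identified.
\end{corollary}

This follows by integrating $(\log D)'=-g_2$, since $D$ is positive and Lipschitz on the interval.

\subsection{The Seller's Marginal Profit}

With a single reserve, the effect on profit also depends on how inframarginal bids respond. I characterize this response in the usual model of unobserved heterogeneity. \\

\textbf{Assumption S:}

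\textit{(i) Given $\theta$, $N$ has probability generating function $G_\theta$, with $\PP(N\ge2\mid\theta)>0$. Values are independent draws from $F_\theta$, independent of $N$.}

\textit{(ii) $F_\theta$ has a continuous positive density $f_\theta$ on its support $[\underline v_\theta,\bar v_\theta]\subset[0,\infty)$, and $R$ is not an endpoint of this support.}

\textit{(iii) $\EE[N\sup f_\theta]$ and $\EE[\bar v_\theta]$ are finite, and $D(R)>0$.}

\textit{(iv) Bidders are risk neutral and play the symmetric increasing equilibrium at every reserve.} \\

Bidders know $N$ when its conditional law is degenerate. Unlike Assumption U, Assumption S allows $N$ to be unbounded and the reserve to bind on some lots but not on others.

\begin{theorem}\label{t2}
Consider first-price auctions.

(i) Under Assumption S, \eqref{main} holds and
\[
\frac{\Pi'(R)}{D(R)}=\PP(N^+=1)-(R-v_0)\,g_2.
\]

(ii) Suppose instead that Assumption U holds, values are exchangeable and affiliated given $\theta$, and risk-neutral bidders play the symmetric increasing equilibrium at every reserve. Then the right side is a lower bound on $\Pi'(R)/D(R)$.
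\end{theorem}

In either case, a small increase in the reserve is profitable if the share of single-bid sales exceeds $(R-v_0)g_2$. Under Assumption S, the reverse strict inequality makes a small decrease profitable. If the reserve is known to be optimal, part (i) instead identifies the seller's value as $R-\PP(N^+=1)/g_2$, provided $g_2>0$.

The next theorem shows that both the auction format and the local nature of the result matter.

\begin{theorem}\label{t3}
Suppose Assumption S holds.

(i) In second-price auctions, neither $D'(R)/D(R)$ nor the sign of $\Pi'(R)$ is identified, even if $N=2$ is known and unsold lots are counted.

(ii) In first-price auctions, there are two models with the same law of $(\Tobs,N^+)$ and the same $D(R)$ whose demand functions differ on every interval $[R,r]$ with $r>R$. Such pairs exist for every fixed $N\ge2$ and for Poisson $N$.
\end{theorem}

A first-price bidder weighs the chance of a close rival against the chance of being alone, so her bid carries information about single-bid auctions. Those are the sales that a higher reserve puts at risk. A truthful bid carries no such information.

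\subsection{Estimation}

Suppose $L$ independent sales are observed, and fix an integer $d\ge1$. Let $\hat\Psi(z)$ be the fraction of sales with two bids and a price of at most $R+z^2$. Let $w_1,\dots,w_d$ solve the Vandermonde system $\sum_kw_kk^2=1$ and $\sum_kw_kk^j=0$ for $3\le j\le d+1$. Define
\[
\hat g_2=h^{-2}\sum_{k=1}^dw_k\hat\Psi(kh),\qquad h=L^{-1/(2d+2)}.
\]
Fix $R\ge1$ and $K\ge3$. Let $\mathcal C$ contain the first-price models satisfying Assumption S in which bidders know $N\le K$, every $F_\theta$ has support $[R-1,R+1]$, $f_\theta\ge1/K$, and $f_\theta$ and its first $d$ derivatives are continuous and bounded by $K$.

\begin{theorem}\label{t4}
There are constants $0<c<C$ such that, for all large $L$,
\[
cL^{-d/(2d+2)}\le\inf_{\tilde g}\sup_{\mathcal C}\EE|\tilde g-g_2|\le\sup_{\mathcal C}\EE|\hat g_2-g_2|\le CL^{-d/(2d+2)},
\]
where the infimum is over all estimators.
\end{theorem}

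Since $\PP(N^+=1)$ is estimated by a sample frequency, \eqref{foc} is estimated at the same rate. The rate does not depend on the dimension of $\theta$. For comparison, the optimal exponent in \cite{gpv} for the value density at interior values, using all bids and with no heterogeneity, is the smaller number $d/(2d+3)$.

\subsection{Summary}

Under unrestricted heterogeneity, two features of first-price data determine the direction in which the reserve should move: the share of single-bid sales and the density of two-bid sales at the reserve. Recovering demand farther from the reserve requires either variation in the reserve or a restriction on how lots differ.

\section{Identification with Ordered Heterogeneity}

This section provides such a restriction. Assumption S is maintained. \\

\textbf{Assumption O:}

\textit{(i) $\underline v_\theta<R<\bar v_\theta$. Either $N$ equals a constant $n$, or $N$ given $\theta$ is Poisson with mean $\lambda_\theta$.}

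\textit{(ii) $\theta$ is real-valued, and $\PP(v^{(1)}\le v\mid\theta)/\PP(v^{(1)}\le R\mid\theta)$ is nondecreasing in $\theta$ for every $v\ge R$.} \\

Part (ii) holds if the highest value increases with $\theta$ in the reverse hazard rate order. With fixed $n$, this covers monotone likelihood ratio families, as well as $v_i=\theta+\varepsilon_i$ when $\varepsilon_i$ has a log-concave distribution function. In the Poisson case it holds if $\lambda_\theta f_\theta(v)$ is nondecreasing in $\theta$ for $v\ge R$, so that better lots draw more bidders at every value above the reserve. Separability is not required.

A rescaled quantile index treats both cases together. For $v\ge R$, set
\[
\begin{array}{lll}
\text{fixed }n: & \mu_\theta(v)=F_\theta(v)/F_\theta(R)-1, & A(z)=(1+z)^n,\\[3pt]
\text{Poisson}: & \mu_\theta(v)=\lambda_\theta[F_\theta(v)-F_\theta(R)], & A(z)=e^z.
\end{array}
\]
Write $A(z)=\sum_ka_kz^k$, $\kappa=A'/A''$, and $\rho_\theta=\mu_\theta(\bar v_\theta)$. Let $V_\theta:[0,\rho_\theta]\to[R,\bar v_\theta]$ be the inverse of $\mu_\theta$. Since $\PP(v^{(1)}\le v\mid\theta)=A(\mu_\theta(v))/A(\rho_\theta)$, Assumption O(ii) says that $\mu_\theta(v)$ is nondecreasing in $\theta$.

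\begin{lemma}\label{l1}
Under Assumption O(i), $\PP(\Nact=k\mid\theta)=a_k\rho_\theta^k/A(\rho_\theta)$. Given $\theta$ and $\Nact$, the indices $\mu_\theta(v_i)$ of active bidders are independent and uniform on $[0,\rho_\theta]$. The first-price bid at index $m$ satisfies
\begin{equation}\label{bid}
b_\theta(m)=\frac{RA'(0)+\int_0^mV_\theta(y)A''(y)\,dy}{A'(m)},\qquad V_\theta=b_\theta+\kappa b_\theta'.
\end{equation}
Every continuously differentiable $V$ on an interval $[0,\rho]$ with $V(0)=R$ and $V'>0$ is the function $V_\theta$ of some lot type.
\end{lemma}

By \emph{the model above $R$}, I mean the distribution of the function $\mu_\theta(\cdot)$ across all lots, sold or not. With fixed $n$, $\mu_\theta$ determines $F_\theta(v)$ for $v\ge R$, including the screening threshold $F_\theta(R)=1/(1+\rho_\theta)$. In the Poisson case it determines $\lambda_\theta[1-F_\theta(v)]$, the expected number of bidders with values above $v$. In both cases it determines demand, profit, and bidder surplus at every reserve $r\ge R$.

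\subsection{Fixed Number of Potential Bidders}

The number $n$ is the largest value in the support of $N^+$ and can be treated as known.

\begin{theorem}\label{t5}
Suppose Assumption O holds with $N=n$, and $\theta$ takes at most $J$ values. If $n\ge2J$, the model above $R$ is point identified in both first-price and second-price auctions. If $n<2J$, each format admits distinct observationally equivalent models.
\end{theorem}

The proof is based on a reweighting. If each type is weighted by its probability of going unsold, the probability of a first-price sale with $k$ bids at a price below $t$ is proportional to the $k$th moment of a scalar latent variable. Different bid counts supply different moments of the same variable. Classical mixture arguments \citep{teicher61,teicher63} recover its distribution at each $t$, and the ordering links these distributions across prices.

\subsection{Varying Number of Potential Bidders}

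With Poisson arrivals every moment is available, so the number of types need not be finite.

\begin{theorem}\label{t6}
Suppose Assumption O holds with Poisson $N$. The distribution of $\theta$ and the maps $\theta\mapsto\lambda_\theta$ and $\theta\mapsto F_\theta$ are unknown. Then the model above $R$, including the fraction of lots that go unsold, is point identified in both first-price and second-price auctions.
\end{theorem}

Participation in Theorem \ref{t6} is endogenous, because the same unobserved type moves both arrivals and values. No instrument is needed. The proof of Theorem \ref{t3}(ii) shows that the ordering cannot simply be dropped. If it is imposed wrongly, however, the resulting error has a known direction.

\begin{theorem}\label{t7}
Consider first-price auctions under Assumption O(i) with Poisson $N$, and drop Assumption O(ii). Then $D(R)$ remains point identified. If an ordered model is consistent with the data, it attains the largest value of $\int_R^rD(v)\,dv$ for every $r>R$, and the largest expected bidder surplus, among all consistent models.
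\end{theorem}

\subsection{Summary}

The number of bids supplies information that other approaches obtain from additional bids or from instruments. With $n$ potential bidders it separates up to $n/2$ ordered types, and with Poisson arrivals it separates a continuum.

\section{Conclusion}

A binding reserve truncates the data, but it also creates a point at which first-price bidding has the same structure in a very broad class of private value environments. At that point, two-bid sales measure the slope of demand. In the standard model of unobserved heterogeneity, this yields the seller's first-order condition from two observable numbers. With ordered lots and Poisson arrivals, the same records identify the whole model above the reserve.

The analysis requires private values and costless bidding. With a positive entry cost, the bid function has a positive slope at the entry threshold \citep[Lemma 1]{qi}, so the two-bid density at the reserve is zero and \eqref{main} fails. Finding robust statistics for that environment and for interdependent values remains open. So does estimation of the full model in Theorem \ref{t6}, which involves an ill-posed moment problem.

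\newpage
\section*{Appendix}

Under Assumption S, the first-price equilibrium bid at reserve $r$ is
\begin{equation}\label{hkl}
b(v)=v-\frac{\int_r^vG'(F(y))\,dy}{G'(F(v))},
\end{equation}
where $\theta$ is suppressed \citep{rs,hkl}.

\subsection*{Proof of Lemma 1}

The number of values above $R$ is binomial with odds $\rho_\theta$, or Poisson with mean $\rho_\theta$. Given this number, the values are independent with distribution function $\mu_\theta/\rho_\theta$. This proves the first two claims. In both cases $G'(F(v))$ is proportional to $A'(\mu_\theta(v))$. Integrating \eqref{hkl} by parts gives the first formula in \eqref{bid}, and differentiating it gives the second.

For the last claim, take $F(R)=1/(1+\rho)$ when $n$ is fixed, and take $\lambda=2\rho$ and $F(R)=1/2$ in the Poisson case. Define $F$ above $R$ by $\mu=V^{-1}$. Extend its density to a positive continuous function on $[0,R]$ with mass $F(R)$. \hfill$\blacksquare$

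\subsection*{Proof of Theorem 1}

Fix $\theta$. Measure values and bids from the reserve, so that $R=0$, and put $\eta=1/K$. The letters $c$ and $C$ denote positive constants that depend only on $K$. Terms written $o(1)$ may depend on $\theta$. For $t\ge0$, define
\[
m_i(t)=\int\PP(i\text{ submits a bid of at most }t\mid v_i=v)\,dv,\qquad M_i=\sum_{j\ne i}m_j.
\]
Let $W_i(v,t)$ be the probability that no rival bids above $t$ given $v_i=v$, multiplied by the marginal density of $v_i$ at $v$. These functions are nondecreasing and right-continuous in $t$, and $W_i$ is continuous in $v$ uniformly in $t$.

For $0\le s<t$, let $\Delta$ denote the increment from $s$ to $t$. Bidders with negative values abstain, so Assumption U(i) gives
\begin{equation}\label{comp}
c\le W_i\le C,\qquad c\,\Delta M_i\le\Delta W_i\le C\,\Delta M_i.
\end{equation}
The upper bound on $\Delta W_i$ is a union bound. The lower bound counts only the events in which one rival bids in $(s,t]$ and the other rivals have negative values.

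\medskip
\textit{Step 1: Best responses.} Scale payoffs by the marginal density of the bidder's value. By bidding just above $s$, type $v$ obtains a payoff arbitrarily close to $u_i(v-s)W_i(v,s)$. In particular, abstaining is not optimal for $v>0$. A bid $t\le v$ yields at most $u_i(v-t)W_i(v,t)$. Hence almost every pair of value and submitted bid lies in
\[
B_i=\{(v,t):0\le t\le v\le\bar v_i,\ \ u_i(v-t)W_i(v,t)\ge u_i(v-s)W_i(v,s)\ \ \forall s\ge0\}.
\]
The set $B_i$ is compact, because $W_i$ is jointly upper semicontinuous and is continuous in $v$. By Assumption U(iv), for every $t\in[0,\eta]$ there is therefore some $v$ with $(v,t)\in B_i$. Taking $s=0$ in the definition shows that $cv\le u_i(v-t)\le Cv$ on $B_i$.

For $0\le s<t$, rearranging the defining inequality gives
\begin{equation}\label{rp}
\begin{aligned}
(v,s)\in B_i&\ \Rightarrow\ u_i(v-s)\,\Delta W_i\le[u_i(v-s)-u_i(v-t)]\,W_i(v,t),\\
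(v,t)\in B_i&\ \Rightarrow\ u_i(v-t)\,\Delta W_i\ge[u_i(v-s)-u_i(v-t)]\,W_i(v,s).
\end{aligned}
\end{equation}
By \eqref{comp}, it follows that
\begin{align}
(v,s)\in B_i&\ \Rightarrow\ v\,\Delta M_i\le C(t-s),\label{up}\\
(v,t)\in B_i&\ \Rightarrow\ t-s\le Cv\,\Delta M_i.\label{down}
\end{align}
Since $v\ge s$ in \eqref{up}, every $M_i$, and hence every $m_j$, is locally Lipschitz on $(0,\eta]$.

\medskip
\textit{Step 2: Only marginal types bid near the reserve.} Taking $s=0$ in \eqref{down} gives $t\le Cv[M_i(v)-M_i(0)]$ on $B_i$. Thus
\begin{equation}\label{flat}
t=o(v)\quad\text{uniformly over }(v,t)\in B_i\text{ as }v\downarrow0.
\end{equation}
For any constant $a$ and all small $t$, almost all types in $(0,at)$ therefore bid at most $t$. Hence $m_i(t)/t\to\infty$ for every $i$.

Suppose $(v,0)\in B_i$ for some $v>0$. By \eqref{up}, $m_j(t)-m_j(0)=O(t)$ for each $j\ne i$, which forces $m_j(0)>0$. Some positive type of bidder $j$ then finds the bid $0$ optimal, and the same argument applied to $j$ gives $m_i(0)>0$. That type ties with positive probability and gains by bidding slightly more, a contradiction. We conclude that $m_i(0)=0$ for all $i$ and, by compactness,
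\begin{equation}\label{small}
\sup\{v:(v,s)\in B_i,\ s\le t\}\to0\quad\text{as }t\downarrow0.
\end{equation}

\medskip
\textit{Step 3: A bound uniform in $\theta$.} Let $(v,t)\in B_i$ with $0<t<\eta$. If $(v',s)\in B_i$ and $s<t$, then \eqref{up} and \eqref{down} give $v'\le Cv$. Since $m_i$ is continuous at $t$, this implies $m_i(t)\le Cv$. Applying \eqref{up} to intervals starting at $t$ gives $vM_i'(t)\le C$ wherever the derivative exists. Therefore, almost everywhere on $(0,\eta)$,
\[
\Big(\sum_{i<j}m_im_j\Big)'=\sum_im_iM_i'\le C.
\]
Integrating from zero yields
\begin{equation}\label{dom}
\PP(\Nact=2,\ T\le t\mid\theta)\le C\sum_{i<j}m_i(t)m_j(t)\le Ct,\qquad 0\le t\le\eta.
\end{equation}

\medskip
\textit{Step 4: The limit.} Let $\pi_i>0$ be the integral of $f$ over negative values of all other coordinates, at $v_i=0$. Define $\phi_{ij}=\phi_{ji}>0$ in the same way at $v_i=v_j=0$, with $\phi_{12}=f(0,0)$ when $N=2$. Put $Y_i=\sum_{j\ne i}\phi_{ij}m_j$. As $v,t\to0$, uniformly in $s<t$,
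\begin{equation}\label{local}
W_i(v,t)=\pi_i+o(1),\qquad\Delta W_i=(1+o(1))\,\Delta Y_i.
\end{equation}
The first statement follows from $M_i(t)\to0$. For the second, events with two or more active rivals contribute at most $CM_i(t)\Delta M_i$ to $\Delta W_i$. In the remaining events one rival bids, her value is $o(1)$ by \eqref{small}, and the other rivals have negative values. Continuity of $f$ then gives the claim.

Fix $\epsilon>0$. Substitute \eqref{flat}, \eqref{small}, and \eqref{local} into \eqref{rp}, and use the continuity of $u_i'$ at zero. There is $\delta\in(0,\eta)$ such that, for $0\le s<t\le\delta$,
\begin{equation}\label{sharp}
\begin{aligned}
(v,s)\in B_i&\ \Rightarrow\ v\,\Delta Y_i\le(1+\epsilon)\pi_i(t-s),\\
(v,t)\in B_i&\ \Rightarrow\ \pi_i(t-s)\le(1+\epsilon)v\,\Delta Y_i.
\end{aligned}
\end{equation}
Thus, for two pairs in $B_i$ with distinct bids of at most $\delta$, the value at the lower bid is at most $(1+\epsilon)^2$ times the value at the higher bid.

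Take $(v,t)\in B_i$ with $t>0$ so small that $v<\delta$. Up to null sets, types that bid below $t$ have values of at most $(1+\epsilon)^2v$. Types in $(0,(1+\epsilon)^{-2}v)$ bid less than $\delta$, and so cannot bid above $t$. Hence
\[
(1+\epsilon)^{-2}\le m_i(t)/v\le(1+\epsilon)^2.
\]
If $Y_i$ is differentiable at $t$, applying \eqref{sharp} on the two sides of $t$ gives
\[
(1+\epsilon)^{-1}\le vY_i'(t)/\pi_i\le1+\epsilon.
\]
Since $\epsilon$ is arbitrary, $m_iY_i'\to\pi_i$ as $t\downarrow0$ outside a null set. By the symmetry of $\phi_{ij}$,
\[
\Big(\sum_{i<j}\phi_{ij}m_im_j\Big)'=\sum_im_iY_i'\to\sum_i\pi_i.
\]
Integrating, and using \eqref{small} and the continuity of $f$ once more,
\[
\PP(\Nact=2,\ T\le t\mid\theta)=(1+o(1))\sum_{i<j}\phi_{ij}m_i(t)m_j(t)=t\sum_i\pi_i+o(t).
\]

The conditional density of $v^{(1)}$ is bounded by $C$, is continuous at zero, and equals $\sum_i\pi_i$ there. Together with \eqref{dom}, this allows us to average over $\theta$ by dominated convergence. We obtain $\PP(\Nact=2,T\le t)/t\to-D'(R)$. Dividing by $D(R)$ gives \eqref{main}. \hfill$\blacksquare$

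\subsection*{Proof of Theorem 2}

(i) Fix $\theta$, and write $\alpha=F(R)$, $\bar f=\sup f$, and $P_2(s)=\PP(\Nact=2,T\le R+s\mid\theta)$. If no bid is at most $R+s$, then $P_2(s)=0$. Otherwise, let $v$ be the largest value in the support whose bid is at most $R+s$, and let $m=F(v)-\alpha$. Then $P_2(s)=G''(\alpha)m^2/2$. By \eqref{hkl} and the convexity of $G'$,
\begin{equation}\label{sym}
s\ge b(v)-R=\frac{\int_R^v[G'(F(v))-G'(F(y))]\,dy}{G'(F(v))}\ge\frac{G''(\alpha)}{G'(1)}\int_R^v[F(v)-F(y)]\,dy.
\end{equation}
The last integral is at least $m^2/(2\bar f)$. Thus $P_2(s)/s\le\bar fG'(1)$, which is integrable over $\theta$ by Assumption S(iii).

If $R$ is interior to the support, the equality in \eqref{sym} gives
\[
b(v)-R\sim\frac{G''(\alpha)f(R)}{2G'(\alpha)}(v-R)^2\quad\text{as }v\downarrow R.
\]
Since $m\sim f(R)(v-R)$, we get $P_2(s)/s\to G'(\alpha)f(R)$. If $R<\underline v$, the last integral in \eqref{sym} is at least $(\underline v-R)m$, so $P_2(s)=O(s^2)$. If $R>\bar v$, then $P_2=0$. In every case the limit equals the conditional density of $v^{(1)}$ at $R$. That density is also bounded by $\bar fG'(1)$, so dominated convergence proves \eqref{main}.

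By \eqref{hkl} and integration by parts, expected revenue given $\theta$ is
\[
\int_r^\infty b(v)\,dG(F(v))=r[1-G(F(r))]+\int_r^\infty\big[1-G(F)-(1-F)G'(F)\big]\,dy.
\]
The last integrand is $\PP(v^{(2)}>y\mid\theta)$. Hence
\begin{equation}\label{profit}
\Pi(r)=(r-v_0)D(r)+\int_r^\infty\PP(v^{(2)}>y)\,dy,
\end{equation}
which is also the second-price profit. Differentiating gives $\Pi'(R)=\PP(\Nact=1)+(R-v_0)D'(R)$. Now divide by $D(R)$.

(ii) Fix $\theta$. Let $H(y\mid v)$ be the distribution function of the highest rival value given own value $v$, and let $\ell(y\mid v)=\partial_y\log H(y\mid v)$. \cite{mw} show that affiliation makes $\ell(y\mid v)$ nondecreasing in $v$, and that the equilibrium bid at reserve $r$ is
\[
b_r(v)=v-\int_r^v\exp\Big(-\int_y^v\ell(x\mid x)\,dx\Big)dy.
\]
Consequently,
\[
1\ge\left.\frac{\partial b_r(v)}{\partial r}\right|_{r=R}=\exp\Big(-\int_R^v\ell(x\mid x)\,dx\Big)\ge\frac{H(R\mid v)}{H(v\mid v)}=\PP(\Nact=1\mid v^{(1)}=v,\theta).
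\]
Differentiate $\Pi(r)=\EE[(b_r(v^{(1)})-v_0)\mathbf 1\{v^{(1)}\ge r\}]$, using $b_r(r)=r$ and the uniform bound on the density of $v^{(1)}$. This gives $\Pi'(R)\ge\PP(\Nact=1)+(R-v_0)D'(R)$, and Theorem \ref{t1} finishes the argument. \hfill$\blacksquare$

\subsection*{Proof of Theorem 3}

(i) Let $R=1$, $v_0=0$, and $N=2$, with two equally likely types. Choose $\varphi$ with $\cos\varphi=4/5$ and $\sin\varphi=3/5$. For $|\sigma|\le1/10$ and $x\in[0,1]$, set
\[
1-F_1(1+x)=(1-x)\cos(\varphi+\sigma x),\qquad1-F_2(1+x)=(1-x)\sin(\varphi+\sigma x).
\]
Both densities are positive on $[1,2]$. Extend them to positive continuous densities on $[0,2]$. A single-bid sale has price $1$ and probability $\frac45\cdot\frac15+\frac35\cdot\frac25=\frac25$. Also, $\PP(\Nact=2,T>1+x)=(1-x)^2/2$. Thus the data, including the frequency of unsold lots, do not depend on $\sigma$. However,
\[
-D'(1)=F_1(1)f_1(1)+F_2(1)f_2(1)=\frac15\cdot\frac{4+3\sigma}5+\frac25\cdot\frac{3-4\sigma}5=\frac{2-\sigma}5.
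\]
By \eqref{profit}, $\Pi'(1)=\sigma/5$, which takes both signs.

(ii) Use the representation in Lemma \ref{l1}, with $\theta$ uniform on $[0,2\pi)$ and $\rho_\theta=1$. For $\gamma\in\{0,1\}$, set
\[
b_\theta(m)=R+m^2[1+\epsilon\cos(\theta+\gamma m)].
\]
Let $q(m)=m^2+2m\kappa(m)$, where $\kappa(m)$ equals $(1+m)/(n-1)$ or $1$. Then
\[
V_\theta(m)=R+q(m)[1+\epsilon\cos(\theta+\gamma m)]-\epsilon\gamma\kappa(m)m^2\sin(\theta+\gamma m).
\]
Since $q'>0$ on $[0,1]$, we have $V_\theta(0)=R$ and $V_\theta'>0$ for small $\epsilon>0$. Both values of $\gamma$ therefore define valid models. The number of bids and the winner's index are jointly independent of $\theta$, and the law of $b_\theta(m)$ does not depend on $\gamma$. The two models thus have the same observables and the same $D(R)$.

Given the winner's index $m$, her value is distributed as
\[
R+q(m)+\epsilon\sqrt{q(m)^2+\gamma^2\kappa(m)^2m^4}\,\cos\theta.
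\]
Fix $r\in(R,R+q(1))$. Moving from $\gamma=0$ to $\gamma=1$ weakly raises the conditional mean of $(r-v^{(1)})^+$ for every $m$, by convexity. It raises it strictly for $m$ near $q^{-1}(r-R)$. Therefore
\[
\int_R^r[D(R)-D(v)]\,dv=\EE\big[(r-v^{(1)})^+\mathbf 1\{v^{(1)}\ge R\}\big]
\]
differs between the models. Note that the model with $\gamma=0$ satisfies Assumption O(ii) when types are indexed by $-\cos\theta$. \hfill$\blacksquare$

\subsection*{Proof of Theorem 4}

\textit{Upper bound.} Fix $\theta$, and write $x=v-R$ and $w=F^{N-1}$. By \eqref{hkl}, $b(v)-R=x^2\psi(x)$. Also write $F(v)-F(R)=x\xi(x)$. Here
\[
\psi(x)=\frac{\int_0^1\tau w'(R+\tau x)\,d\tau}{w(R+x)},\qquad\xi(x)=\int_0^1f(R+\tau x)\,d\tau.
\]
Uniformly over $\mathcal C$, both functions are bounded away from zero and have $d$ bounded derivatives. Hence $z=x\sqrt{\psi(x)}$ has an inverse $x(z)$ with $d$ uniformly bounded derivatives on a fixed interval $[0,z_0]$. On this interval,
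\[
\PP(\Nact=2,\ T\le R+z^2\mid\theta)=z^2\binom N2F(R)^{N-2}\frac{\xi(x(z))^2}{\psi(x(z))}.
\]
Expand the last factor, average over $\theta$, and divide by $D(R)\ge1/K$. For some coefficients $c_j$,
\[
\EE\hat\Psi(z)=g_2z^2+\sum_{j=3}^{d+1}c_jz^j+O(z^{d+2})
\]
uniformly over $\mathcal C$. The weights remove the middle sum, so $\hat g_2$ has bias $O(h^d)$. Since $\operatorname{Var}\hat\Psi(kh)=O(h^2/L)$, its variance is $O(1/(Lh^2))$. The choice of $h$ gives the upper bound.

\textit{Lower bound.} Take $N=2$ and two equally likely types. Give them infinitely differentiable densities that satisfy the bounds of $\mathcal C$ strictly, with $F_1(R)=F_2(R)=1/2$ and $f_1(R)\ne f_2(R)$. Let $m_j(z)$ be the probability that a given bidder on a type-$j$ lot submits a bid of at most $R+z^2$. By the preceding formulas, $m_j$ is smooth near zero and $m_j'(0)=\sqrt{f_j(R)}$. The first-order condition gives the value behind the bid $R+z^2$:
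\begin{equation}\label{inv}
v_j(z)=R+z^2+\frac{2z[1/2+m_j(z)]}{m_j'(z)},\qquad F_j(v_j(z))=\frac12+m_j(z).
\end{equation}

Let $\chi$ be smooth, with $\chi(0)=0$, $\chi'(0)=1$, and $\chi=0$ on $[1,\infty)$. Put $\delta(z)=\epsilon h^{d+1}\chi(z/h)$. Replace $(m_1,m_2)$ by $(m_1+\delta,m_2-\delta)$, and define new value distributions above $R$ by \eqref{inv}.

I first check that the new model lies in $\mathcal C$. The derivatives of $\delta$ through order $d+1$ are $O(\epsilon)$. So are those of the change in $v_j$, because $\delta^{(d+2)}=O(\epsilon/h)$ appears only when multiplied by $z\le h$. Since $v_j'(0)>0$, the change in $F_j$ is $O(\epsilon)$ in $C^{d+1}[R,R+1]$. Extend this change below $R$ by its Taylor polynomial of degree $d+1$ at $R$, multiplied by a fixed smooth cutoff that equals one near $R$ and zero near $R-1$. For a small fixed $\epsilon$ and all small $h$, the result lies in $\mathcal C$. Its proposed bids satisfy the first-order and boundary conditions, so they coincide with \eqref{hkl}.

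The two models have the same sale probability $3/4$. They also have the same distribution of single-bid sales, which depends only on $m_1+m_2$. The function $\EE\hat\Psi(z)$ changes by $\frac43[(m_1-m_2)\delta+\delta^2]$. Thus $g_2$ changes by an amount of exact order $h^d$. The density of two-bid sales in the variable $z$ is of exact order $z$ near zero, and it changes by $O(zh^d)$ on $[0,h]$ and nowhere else. The $\chi^2$ divergence per observation is therefore $O(h^{2d+2})=O(1/L)$, and the divergence between the two samples is bounded. The two-point bound \citep[Theorem 2.2]{tsybakov} states that in this case every test errs with probability bounded away from zero under one of the two models. Every estimator therefore has maximal risk of at least $ch^d$. \hfill$\blacksquare$

\subsection*{Proof of Theorem 5}

I first derive formulas that hold for both fixed and Poisson $N$. Define the finite measure
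\[
Q(d\theta)=\frac{\PP(d\theta)}{D(R)A(\rho_\theta)}.
\]
Since $1/D(R)=\int A(\rho_\theta)\,dQ$ and $\PP(d\theta)=D(R)A(\rho_\theta)Q(d\theta)$, it suffices to identify the law of $\mu_\theta(\cdot)$ under $Q$. By Lemma \ref{l1},
\begin{equation}\label{count}
\PP(N^+=k)=a_k\int\rho_\theta^k\,dQ,\qquad k\ge1.
\end{equation}
I use the following observation twice. If $X_\theta(t)$ is continuous in $t$ and nondecreasing in $\theta$, the events $\{X_\theta(t)>y\}$ are nested. The measure of a finite intersection of such events is then the smallest of their measures. Hence the laws of $X_\theta(t)$ for each $t$ determine the law of the function $X_\theta(\cdot)$.

\textit{First-price auctions.} Let $\nu_\theta(t)=\max\{m\in[0,\rho_\theta]:b_\theta(m)\le t\}$, which is continuous and is positive for $t>R$. By Lemma \ref{l1},
\begin{equation}\label{fp}
\PP(N^+=k,\ \Tobs\le t)=a_k\int\nu_\theta(t)^k\,dQ,\qquad k\ge1.
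\end{equation}
If $\theta<\theta'$, Assumption O(ii) gives $\rho_\theta\le\rho_{\theta'}$ and $V_{\theta'}\le V_\theta$ on $[0,\rho_\theta]$. By \eqref{bid}, $b_{\theta'}\le b_\theta$ on that interval, so $\nu_\theta(t)$ is nondecreasing in $\theta$. The function $\nu_\theta$ determines $\rho_\theta$ and $b_\theta$, and hence $\mu_\theta$ through \eqref{bid}. It therefore suffices to identify the $Q$-law of $\nu_\theta(t)$ for each $t>R$.

\textit{Second-price auctions.} Given $k\ge2$ bids, the second-highest index has density $k(k-1)m^{k-2}(\rho_\theta-m)/\rho_\theta^k$. Thus
\begin{equation}\label{sp}
\PP(N^+=k,\ \Tobs\le t)=k(k-1)a_k\int_0^\infty m^{k-2}\Gamma_t(m)\,dm,
\end{equation}
where $\Gamma_t(m)=\int\mathbf 1\{\mu_\theta(t)>m\}(\rho_\theta-m)\,dQ$. Put $U_t(m)=Q(\mu_\theta(t)>m)$. Nesting gives
\begin{equation}\label{gam}
\Gamma_t(m)=\int_m^\infty\min\{U_t(m),Q(\rho_\theta>y)\}\,dy.
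\end{equation}
Given the $Q$-law of $\rho_\theta$, the right side is strictly increasing in $U_t(m)$ on its feasible range $[0,Q(\rho_\theta>m)]$. It therefore suffices to identify that law and each $\Gamma_t$.

\textit{The case $n\ge2J$.} Two measures on $(0,\infty)$ with at most $J$ atoms each coincide if their moments of orders $1,\dots,2J$ agree, because the Vandermonde matrix on the union of their supports has full column rank. Applied to \eqref{fp}, this proves the first-price result. Applied to \eqref{count}, it identifies the $Q$-law of $\rho_\theta$, including the total mass of $Q$.

Now take two observationally equivalent second-price models and fix $t>R$. The difference $U_t-\tilde U_t$ is a step function with at most $2J$ jumps, and it vanishes near zero and for large $m$. It therefore changes sign at most $2J-2$ times. By \eqref{gam}, $\Gamma_t-\tilde\Gamma_t$ has the same sign at every point. Choose a nonzero polynomial of degree at most $2J-2\le n-2$ whose product with $\Gamma_t-\tilde\Gamma_t$ is nonnegative. By \eqref{sp}, this product integrates to zero. Hence $\Gamma_t=\tilde\Gamma_t$ almost everywhere, and everywhere by right-continuity.

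\textit{The case $n<2J$.} Choose $0<\rho_1<\dots<\rho_{n+1}$ and put $\omega_j=[\rho_j\prod_{l\ne j}(\rho_j-\rho_l)]^{-1}$. These weights alternate in sign, and Lagrange interpolation gives $\sum_j\omega_j\rho_j^k=0$ for $k=1,\dots,n$. Their positive and negative parts define distinct measures $Q$ and $\tilde Q$, each with at most $J$ atoms, whose first $n$ moments agree. Let the type distributions be proportional to $A(\rho)Q$ and $A(\rho)\tilde Q$. They generate the same law of $N^+$.

For second-price auctions, set $V_\rho(m)=R+m/\rho$. For first-price auctions, set $V_\rho(m)=R+[m^2+2m\kappa(m)]/\rho^2$, so that $b_\rho(m)=R+(m/\rho)^2$. Both families are valid by Lemma \ref{l1}, and both satisfy Assumption O(ii) with $\theta=\rho$. In each, the law of the price given the number of bids does not depend on $\rho$. The two type distributions are therefore observationally equivalent. \hfill$\blacksquare$

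\subsection*{Proof of Theorem 6}

A finite measure on $[0,\infty)$ whose moment generating function is finite near zero is determined by its moments. In the Poisson case every $a_k$ is positive, and $\int e^{\rho_\theta}dQ=1/D(R)<\infty$. Equation \eqref{count} gives all moments of the measure $y\,Q(\rho_\theta\in dy)$, so this measure is identified. Since $\rho_\theta>0$, the $Q$-law of $\rho_\theta$ is identified, and so is $D(R)$.

In first-price auctions, $0<\nu_\theta(t)\le\rho_\theta$ for $t>R$. The same argument applied to \eqref{fp} identifies the $Q$-law of $\nu_\theta(t)$. In second-price auctions, \eqref{sp} gives all moments of $\Gamma_t(m)\,dm$, and
\[
\int_0^\infty e^m\Gamma_t(m)\,dm\le\int(e^{\rho_\theta}-1-\rho_\theta)\,dQ<\infty.
\]
The right-continuous function $\Gamma_t$ is therefore identified. In both formats, the reductions in the proof of Theorem \ref{t5} now identify the model above $R$. \hfill$\blacksquare$

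\subsection*{Proof of Theorem 7}

The preceding proof identifies $D(R)$ and the $Q$-law of each $\nu_\theta(t)$ without using Assumption O(ii). A bid $t$ wins with probability $e^{\nu_\theta(t)-\rho_\theta}$. By \eqref{hkl}, the best payoff available to a bidder with value $r$ is
\[
\max_{t\in[R,r]}(r-t)e^{\nu_\theta(t)-\rho_\theta}=\int_R^re^{\mu_\theta(v)-\rho_\theta}\,dv=\int_R^r\PP(v^{(1)}<v\mid\theta)\,dv.
\]
This also holds for $r>\bar v_\theta$, where the highest equilibrium bid is optimal. Averaging over $\theta$ gives
\[
\begin{aligned}
\frac1{D(R)}\int_R^r[1-D(v)]\,dv&=\int_0^\infty Q\Big(\max_{t\in[R,r]}(r-t)e^{\nu_\theta(t)}>y\Big)dy\\
&\ge\int_0^\infty\sup_{t\in[R,r]}Q\big((r-t)e^{\nu_\theta(t)}>y\big)\,dy.
\end{aligned}
\]
The last expression is the same in all models consistent with the data. By continuity, the event on the first line is a countable union of the events on the second. In an ordered model those events are nested, so equality holds. An ordered model therefore maximizes $\int_R^rD(v)\,dv$. Finally, expected bidder surplus equals
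\[
\int_R^\infty D(v)\,dv-D(R)\,\EE[\Tobs-R],
\]
and the second term is identified. Letting $r\to\infty$ proves the last claim. \hfill$\blacksquare$

\end{document}
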